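# The Color Refinement Barrier: Oracle Complexity of Dense Graph Parameters in Weakly Coupled Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. showed that, in the Gaussian graphical model with precision matrix $I+\theta A$, polynomially many oracle queries cannot detect certain small hidden graphs when $\theta\ll n^{-1/2}$. We ask what can still be learned about an arbitrary graph below this barrier. We answer the question for all continuous parameters of dense graphs on $d$ vertices, assuming $\theta\le d^{-5/4}$, or $\theta\le c/d$ if the coordinates have unknown scales.

With $T$ queries, $d^2\le T\le 2^d$, the largest tolerance at which a nonconstant parameter can be estimated to a small fixed accuracy is, up to constants, $\theta d$, $\theta\sqrt{d\log T}$ or $\theta\log T$. The first case holds if the parameter is determined by the edge density, the second if it is otherwise determined by color refinement, and the third in all remaining cases. Under the same assumptions, every parameter of the third kind has a polynomial-time estimator with optimal sample size, so its oracle barrier reflects no computational hardness.

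## 1 Introduction

Combinatorial inference [15] asks for features of the graph of a graphical model without recovering the graph. Lu et al. [12] studied its cost in an oracle model, where an algorithm sees only approximate expectations of functions of its choice. For small hidden cliques and nearest neighbor graphs, they found that polynomially many queries fail once the edge weight $\theta$ falls below the order $n^{-1/2}$. This is the level at which single edges become invisible.

Their lower bounds compare one base graph with graphs obtained by adding edges to it. They leave open a natural question: *once single edges are invisible, which features of a graph remain visible?*

In a dense graph, the degree of a vertex can still be measured, because it aggregates many edges. An adaptive algorithm can then group the vertices by degree, measure degrees into each group, and repeat. This procedure is color refinement, or the one-dimensional Weisfeiler–Leman algorithm. We show that at weak coupling it accounts for every continuous parameter that remains visible. Our contributions are as follows.

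1. If color refinement does not separate two graphs, then $T$ queries of tolerance $\tau\gg\theta\log T$ cannot separate them either (Theorem 1). This holds at every density when $\theta\le d^{-5/4}$ and $d$ is large.
2. For the same range of $\theta$, and for $\theta\le c/d$ with unknown scales, we find the oracle threshold of every continuous graph parameter at small fixed accuracy (Theorem 2 and Table 1).
3. Under the same assumptions, every parameter that color refinement does not determine has minimax sample size of order $1/(\theta^2d)$, attained in polynomial time (Theorem 3). Polynomial-query oracle algorithms lose a factor of order $d/\log^2d$.
4. For blow-ups of two fixed graphs, with known scales, $\theta\le d^{-2}$, and tolerance between the last two thresholds of Table 1, the number of adaptive rounds needed equals the number of rounds of color refinement needed (Theorem A.3).

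| Type | Determined by | Examples | Critical $\tau$ | Critical $n\theta^2$ if $\tau=n^{-1/2}$ |
|---|---|---|---|---|
| 0 | edge density | edge density | $\theta d$ | $d^{-2}$ |
| 1 | tree densities | degree variance, top eigenvalue | $\theta\sqrt{d\log T}$ | $(d\log T)^{-1}$ |
| 2 | neither | triangle density, maximum cut, second eigenvalue | $\theta\log T$ | $(\log T)^{-2}$ |

*Table 1: Thresholds up to constants under the assumptions of Theorem 2. The examples are normalized to be of constant order.*

**Related work.** The oracle model is a statistical query model developed in [19] and applied to graphical models in [12, 10]. Low-degree bounds are known for detecting many planted graphs [3], and for some tests between two planted models [17].

The closest work is that of Dudeja and Hsu [5]. They determined polynomial-query thresholds for rank-one matrices and tensors up to factors $d^{\epsilon}$, and showed that spectral methods beat them. The possibility of such a failure of the oracle model is therefore known. We also borrow from them, and from [7], the strategy of bounding high moments of a query around a reference distribution. The new points here are the treatment of arbitrary graphs, the identification of color refinement as the exact boundary, and constant-factor thresholds throughout $d^2\le T\le2^d$.

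Color refinement is equivalent to counting homomorphisms from trees [6, 4], and this equivalence extends to graph limits [8, 9]. Trees also govern message-passing networks [2] and approximate message passing [14]. Those algorithms pass messages by definition, whereas our queries are arbitrary functions.

**Notation.** We write $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor and $\|\cdot\|_{\rm op}$ for the operator norm. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm of a vector or the $L^p$ norm of a random variable. Constants $c,C>0$ are absolute unless stated otherwise.

## 2 Background

This section fixes the statistical and computational models in §2.1 and recalls the required graph theory in §2.2.

### 2.1 Graphical Models and the Oracle

For a graph $G$ on $[d]$ with adjacency matrix $A_G$, let $\Sigma_G=(I+\theta A_G)^{-1}$, where $\theta>0$ is known. We consider two models.

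- In the **unit-diagonal model**, used in [12], $X\sim N(0,\Sigma_G)$.
- In the **free-scale model**, $X\sim N(0,D\Sigma_GD)$ for an unknown positive diagonal matrix $D$.

An *oracle of tolerance* $\tau$ answers a query $q:\mathbb R^d\to\mathbb R$ with any number $z$ such that
$$|z-\mathbb Eq(X)|\le\tau\|q\|_{\psi_1},\qquad \|q\|_{\psi_1}=\sup_{p\ge1}p^{-1}\|q(X)-\mathbb Eq(X)\|_p .$$
If this norm is not finite, any answer is allowed. Algorithms may be randomized and adaptive, and ask at most $T$ queries.

For sample size $n$, the lower bounds of [12] use $\tau\asymp n^{-1/2}$, and its algorithms use $\tau\asymp\sqrt{\log T/n}$. We state results in terms of $\tau$ to cover both conventions. One could also let $\tau$ grow with the set of all queries that an adaptive algorithm might ask [19]. The sample sizes in Table 1 do not include such a charge.

*Testing $G$ against $H$* means deciding whether the true graph is a relabeling of $G$ or of $H$. The *risk* is the sum of the two error probabilities, each maximized over labelings, oracles and, where present, scales.

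### 2.2 Color Refinement and Graph Parameters

Color refinement starts from a constant coloring $c_0$. The color $c_j(v)$ consists of $c_{j-1}(v)$ and the multiset of colors $c_{j-1}(u)$ of the neighbors of $v$. Write $G\equiv_rH$ if the two graphs have the same multiset of colors $c_r$. They are *fractionally isomorphic* if this holds for all $r$. The partition into colors eventually stabilizes, and we call its classes the *stable colors*.

A *continuous parameter* is a continuous function $f$ on the space of graphons with the cut distance. Graphs, and symmetric matrices with entries in $[0,1]$, are identified with their step graphons. Let $t(F,W)$ be the homomorphism density of $F$ in $W$. We use four standard facts [11].

- The space of graphons is compact.
- Every graphon is the limit of a sequence $(G_d)$ in which $G_d$ has $d$ vertices.
- Linear combinations of homomorphism densities are uniformly dense among continuous parameters.
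- The cut distance between $G$ and its subgraph induced on $k$ random vertices tends to zero in probability as $k\to\infty$, uniformly in $G$.

We also use a theorem of Hladký and Hng [9]: *if $t(F,U)=t(F,W)$ for all trees $F$, then for every $\eta>0$ there are fractionally isomorphic finite graphs within cut distance $\eta$ of $U$ and $W$, respectively.*

**Definition (Type).** A nonconstant continuous parameter $f$ has *type 0* if $f(W)$ depends only on the edge density of $W$. It has *type 1* if it depends only on the tree densities of $W$ and is not of type 0. Otherwise it has *type 2*.

By [8], types 0 and 1 are exactly the parameters determined by color refinement of graphons. An algorithm *$\epsilon$-estimates* $f$ if, for every graph $G$ on $[d]$ and all admissible scales and oracles, its output is within $\epsilon$ of $f(G)$ with probability at least $0.9$.

## 3 Main Results

We give a general lower bound in §3.1, classify parameters in §3.2, and compare the oracle with direct access to the data in §3.3.

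### 3.1 A General Lower Bound

**Theorem 1 (Color Refinement Barrier).** Let $G,H$ be fractionally isomorphic graphs on $[d]$ with $m$ stable colors and at most $s$ non-isolated vertices. Let $\theta\le1/(32s)$ and $0<\delta\le1/2$. Put
$$\ell=\theta^2s^{5/2}\ \text{ in the unit-diagonal model},\qquad \ell=\theta^2s^2\sqrt m\ \text{ in the free-scale model}.$$

(i) If $\tau\ge C\theta[\log(T/\delta)+\ell]$, every $T$-query algorithm for testing $G$ against $H$ has risk at least $1-\delta$.

(ii) Every test based on $n$ independent samples has risk at least $1-C\sqrt{n\theta^2s(1+\ell)}$.

*Proof.* Deferred to §B.1.1. □

The term $\ell$ cannot be dropped from (i) in the unit-diagonal model, as Remark A.2 shows.

### 3.2 Classification of Continuous Parameters

**Theorem 2 (Trichotomy).** Let $f$ have type $j\in\{0,1,2\}$. For every sufficiently small $\epsilon>0$ there are $c,C,d_0>0$, depending only on $f$ and $\epsilon$, with the following property. Suppose that $d\ge d_0$ and
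$$\theta\le d^{-5/4}\ \text{ (unit-diagonal model)}\qquad\text{or}\qquad\theta\le c/d\ \text{ (free-scale model)}.\tag{1}$$
For $d^2\le T\le2^d$, define
$$\tau_j=\theta\,d^{1-j/2}(\log T)^{j/2}.$$
If $\tau\le c\tau_j$, some $T$-query algorithm $\epsilon$-estimates $f$. If $\tau\ge C\tau_j$, none does.

*Proof.* The lower bounds are in §B.1.2 and the algorithms are in §B.2.1. □

In particular, assume (1), let $\tau=n^{-1/2}$, and let $T\ge d^2$ be polynomial in $d$. In the window
$$\frac1{d\log d}\ll n\theta^2\ll\frac1{\log^2d},$$
a continuous parameter can be estimated to every fixed accuracy if and only if color refinement determines it.

### 3.3 Comparison with Direct Access to the Data

**Theorem 3.** Let $f$ be a continuous parameter and let $\epsilon>0$ be sufficiently small. There are $c,C,d_0>0$, depending only on $f$ and $\epsilon$, such that the following hold for $d\ge d_0$.

(i) In either model, if $\theta\le c/d$ and $n\ge C/(\theta^2d)$, then $f$ can be $\epsilon$-estimated from $n$ samples in time polynomial in $n$ and $d$.

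(ii) If $f$ has type 2, condition (1) holds, and $n\le c/(\theta^2d)$, then no estimator based on $n$ samples $\epsilon$-estimates $f$.

*Proof.* Part (i) is in §B.2.2 and part (ii) is in §B.1.2. □

Thus, under (1), every type 2 parameter has a polynomial computational-statistical gap in the oracle model, and none has such a gap for actual algorithms. This conclusion does not concern the small hidden cliques of [12], which dense graph parameters do not see.

# Appendix

## A Further Cases of the Barrier

This section gives two further results. In §A.1 we specialize Theorem 1 to the nearest neighbor graph of [12]. In §A.2 we determine how much adaptivity is needed.

### A.1 Nearest Neighbor Graph against Complete Bipartite Graph

Let $4\mid s$. Let $G$ join each of $s$ points on a cycle to all points within distance $s/4$, and let $H=K_{s/2,s/2}$. Add $d-s$ isolated vertices to each.

**Corollary A.1.** Suppose $\theta\le1/(32s)$, and in the unit-diagonal model also $\theta\le s^{-5/4}$. If $0<\delta\le1/2$ and $\tau\ge C\theta\log(T/\delta)$, every $T$-query test of $G$ against $H$ has risk at least $1-\delta$. If $s=d$ is large, $\theta\le c/d$ and $n\ge C/(\theta^2d)$, a polynomial-time test has risk at most $0.2$.

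*Proof.* Both graphs are $s/2$-regular apart from their isolated vertices, so Theorem 1 applies with $m\le2$. For $s=d$, the triangle density of $G$ is bounded away from zero and that of $H$ is zero. Apply Theorem 3(i). □

**Remark A.2.** Take $s=d$ large and $\theta\le c/d$ in the unit-diagonal model. We have
$$\operatorname{Tr}\Sigma=d+\theta^2\operatorname{Tr}A^2-\theta^3\operatorname{Tr}A^3+O(\theta^4d^4).$$
Hence the means of the query $\|X\|_2^2$ under $G$ and $H$ differ by order $\theta^3d^3$. Its $\psi_1$-norm is $O(\sqrt d)$. This single query therefore separates the graphs when $\tau\le c\theta^3d^{5/2}=c\theta\ell$, which explains the exponent $5/4$ in (1).

### A.2 The Necessary Number of Adaptive Rounds

An algorithm *uses $r$ rounds* if it submits its queries in $r$ batches, each chosen from the answers to earlier batches.

**Theorem A.3.** Consider the unit-diagonal model with $d\ge32$ and $\theta\le d^{-2}$.

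(i) If $G\equiv_rH$, $0<\delta\le1/2$ and $\tau\ge C\theta\log(T/\delta)$, every test with $T$ queries in $r$ rounds has risk at least $1-2\delta$.

(ii) Let $G_0\not\equiv_rH_0$ be graphs on $N$ vertices, where $N\mid d$. Form their blow-ups $G,H$ by replacing each vertex with $d/N$ nonadjacent copies. There are $c,d_0>0$, depending on $G_0,H_0$, such that if $d\ge d_0$, $d^2\le T\le2^d$ and $\tau\le c\theta\sqrt{d\log T}$, some test with $T$ queries in $r$ rounds has risk zero.

*Proof.* Deferred to §B.3. □

Blow-ups preserve $\equiv_r$. So when $\tau$ satisfies both conditions, oracle rounds and refinement rounds correspond exactly. Every $r\ge1$ occurs: a path on $2r+2$ vertices is first separated in round $r$ from the disjoint union of a triangle and a path on $2r-1$ vertices.

## B Proofs of the Main Results

We prove the lower bounds in §B.1, the upper bounds in §B.2, and Theorem A.3 in §B.3.

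Write $B=(I+\theta A)^{-1}-I$ and $\beta=\theta s\le1/32$, taking $s=d$ outside Theorem 1. The matrix $B=\sum_{k\ge1}(-\theta A)^k$ is supported on the non-isolated vertices, and $(A^k)_{uv}\le s^{k-1}$. Therefore
$$|B_{uv}|\le2\theta,\qquad|B_{uv}+\theta A_{uv}|\le2\theta\beta,\qquad|B_{uu}-\theta^2\deg u|\le2\theta\beta^2.\tag{B.1}$$
In particular $\|B\|_F\le2\beta$ and $\|B+\theta A\|_F\le2\beta^2$. Also $B_{uu}\ge0$, because a variance is at least the corresponding conditional variance.

### B.1 Proofs of Lower Bounds

We need three lemmas, all proved in §C. For a partition of $[d]$, let $P$ be the orthogonal projection onto vectors that are constant on its classes. Let $\pi$ be a uniformly random permutation preserving each class. For a symmetric matrix $K$, put $K^\pi_{uv}=K_{\pi(u)\pi(v)}$ and $\overline K=\mathbb EK^\pi$.

**Lemma B.1.** Suppose $|K_{uv}|\le b$ for all $u,v$, and $\|PK(e_x-e_y)\|_2\le\rho$ whenever $x,y$ share a class. Then for every matrix $M$ and every $p\ge1$,
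$$\|\langle M,K^\pi-\overline K\rangle\|_p\le C(pb+\sqrt p\,\rho)\|M\|_F .$$

This bound does not depend on the number or sizes of the classes. The next two lemmas pass from linear functions of the covariance to arbitrary queries. Let $\mathcal B$ be the set of symmetric $\Sigma$ with $\|\Sigma-I\|_F\le1/10$. For a reference matrix $\Sigma_*\in\mathcal B$, write $\mathbb E_*$ and $\operatorname{sd}_*$ for the mean and standard deviation under $N(0,\Sigma_*)$.

**Lemma B.2.** Let $\Sigma\in\mathcal B$ and $E=\Sigma_*^{-1/2}(\Sigma-\Sigma_*)\Sigma_*^{-1/2}$. Then $\operatorname{sd}_*(q)\le5\|q\|_{\psi_1}$, where the norm is taken under $N(0,\Sigma)$. If $\operatorname{sd}_*(q)<\infty$, there are tensors $Q_k$, depending only on $q$ and $\Sigma_*$, such that
$$\mathbb E_\Sigma q-\mathbb E_*q=\sum_{k\ge1}\langle Q_k,E^{\otimes k}\rangle,\qquad\|Q_k\|_F\le\operatorname{sd}_*(q).$$

Queries without a finite $\operatorname{sd}_*$ can thus be answered by zero, and we ignore them.

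**Lemma B.3.** Suppose each of two hypotheses carries a prior on covariance matrices $\Sigma\in\mathcal B$. Suppose that under both priors, for all $M$ and $p\ge1$,
$$\|\langle M,\Sigma-\Sigma_*\rangle\|_p\le\sigma_p\|M\|_F .$$

(i) If $p\ge\log(T/\delta)$ is a positive even integer and $\tau\ge41\sigma_{2p}$, every $T$-query test has risk at least $1-\delta$.

(ii) If $\sigma_p\le\sigma p$ for all $p$ and $\|\Sigma-\Sigma_*\|_F\le b$ almost surely, every test based on $n$ samples has risk at least $1-C\sqrt{n\sigma b}$.

#### B.1.1 Proof of Theorem 1

Label $G$ and $H$ so that their stable colors coincide, and use this partition $V_1,\dots,V_m$. The number of neighbors that a vertex of $V_a$ has in $V_b$ depends only on $(a,b)$, and is the same in both graphs. Hence $PA_G=A_GP=A_HP=PA_H$, and the power series gives
$$PB_G=B_GP=B_HP=PB_H.\tag{B.2}$$
Since $P(e_x-e_y)=0$ within a class, Lemma B.1 applies to both matrices with $b=2\theta$ and $\rho=0$.

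Next consider $\Delta=\overline{B_G}-\overline{B_H}$. By (B.2), its sum over each block $V_a\times V_b$ is zero. It is also invariant under class-preserving permutations. So it vanishes outside the diagonal blocks, and on blocks of size one. On any other diagonal block, it has a constant $\alpha_a$ on the diagonal and $-\alpha_a/(|V_a|-1)$ off the diagonal.

Degrees agree vertex by vertex, so (B.1) gives $|\alpha_a|\le4\theta\beta^2$. On the class of isolated vertices, $\alpha_a=0$. Writing $K^\circ$ for a matrix $K$ with its diagonal set to zero, we obtain
$$\|\Delta\|_F\le C\theta\beta^2\sqrt s,\qquad\|\Delta^\circ\|_F\le C\theta\beta^2\sqrt m.\tag{B.3}$$

In the unit-diagonal model, take the priors $I+B_G^\pi$ and $I+B_H^\pi$, with reference $\Sigma_*=I+\overline{B_G}$. By Lemma B.1 and (B.3), we may take
$$\sigma_p=C\theta(p+\ell).\tag{B.4}$$

In the free-scale model, choose $D=\operatorname{diag}(\Sigma)^{-1/2}$ for each graph. Then $1-2\theta\beta\le D_{uu}D_{vv}\le1$, so
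$$D\Sigma D=I+B^\circ+\Xi,\qquad\|\Xi\|_F\le4\theta\beta^2\le\theta .$$
Relabel these matrices by $\pi$, and take $\Sigma_*=I+\overline{B_G^\circ}$. Lemma B.1 applies to $B^\circ$ with $\rho\le4\theta$. The second bound in (B.3) then gives (B.4) again.

In both models, all the covariance matrices lie within Frobenius distance $2\beta$ of $I$, and so belong to $\mathcal B$. Lemma B.3(i) proves part (i). Lemma B.3(ii), with $\sigma=C\theta(1+\ell)$ and $b=4\theta s$, proves part (ii). □

#### B.1.2 Lower Bounds in Theorems 2 and 3

Constants may now depend on $f$. For each type we find two graphs whose values of $f$ differ by a fixed amount and for which every test has risk at least $1/2$. This suffices, because for small $\epsilon$ an $\epsilon$-estimator would give a test of risk at most $0.2$.

*Type 0.* Choose graphs approximating two graphons on which $f$ differs. Apply Lemma B.3(i) with point priors, $\Sigma_*=I$ and $\sigma_p=2\theta d$.

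*Type 1.* There are graphons $U,W$ of equal edge density with $f(U)\ne f(W)$. Choose graphs $G,H$ on $[d]$ converging to them. Their edge counts satisfy $e(G)-e(H)=o(d^2)$.

We first match the quantity
$$g(G)=-\mathbf1^\top B_G\mathbf1=\theta\mathbf1^\top A_G\Sigma_G\mathbf1 .$$
By (B.1), the entries of $\Sigma_G\mathbf1$ lie in $[1/2,2]$. Thus $g\ge0$, with equality for the empty graph. By the resolvent identity, deleting one edge changes $g$ by at most $8\theta$. We may therefore delete edges from the graph with the larger $g$ until $|g(G)-g(H)|\le8\theta$.

Since $|g(G)-2\theta e(G)|\le2\theta\beta d^2$ for every graph, at most $2\beta d^2+o(d^2)$ edges were deleted. For small $\beta$ and large $d$, the values of $f$ still differ by at least $|f(U)-f(W)|/2$.

Now use the partition with one class. Lemma B.1 applies to $B_G$ and $B_H$ with $\rho=4\theta\sqrt d$. The diagonal entries of $\overline{B_G}-\overline{B_H}$ are at most $2\theta\beta$ in absolute value, and its total sum is at most $8\theta$ in absolute value. Its common off-diagonal entry is therefore $O(\theta/d)$, and its Frobenius norm is $O(\theta\sqrt d)$.

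With $D=I$ and $\Sigma_*=I+\overline{B_G}$, we may take $\sigma_p=C\theta(p+\sqrt{pd})$. Since $\log T\le d$, Lemma B.3(i) applies when $\tau\ge C\theta\sqrt{d\log T}$.

*Type 2.* There are graphons with equal tree densities and different values of $f$. By [9], there are fractionally isomorphic graphs $G_0,H_0$, on some number $N$ of vertices, with $f(G_0)\ne f(H_0)$.

Replace each vertex by $\lfloor d/N\rfloor$ copies and pad with isolated vertices. The resulting graphs are fractionally isomorphic, have at most $N+1$ stable colors, and converge to $G_0,H_0$ in cut distance. Under (1), $\ell\le\sqrt{N+1}$ in both models. Theorem 1(i) gives the last lower bound of Theorem 2, and Theorem 1(ii) gives Theorem 3(ii). □

### B.2 Proofs of Upper Bounds

#### B.2.1 Upper Bounds in Theorem 2

In the unit-diagonal model, set $Y=X$. In the free-scale model, first query each $X_u^2$, obtain an answer $z_u$, and set $Y_u=X_u/\sqrt{z_u}$. These answers have relative error $O(\tau)$, and $\tau\le c\tau_j\le\beta$. So in both models, for small $\beta$,
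$$\|\operatorname{Cov}Y\|_{\rm op}\le2,\qquad\mathbb EY_uY_v=-\theta A_{uv}+O(\theta\beta)\quad(u\ne v).$$

For $x,y\in[0,1]^d$, consider the query
$$q_{x,y}=-\theta^{-1}\sum_{u\ne v}x_uy_vY_uY_v .$$
By Gaussian hypercontractivity, $\|Y^\top MY\|_{\psi_1}\le C\|M\|_F$. Hence the answer $z$ satisfies
$$|z-x^\top Ay|\le C(\tau/\theta)\|x\|_2\|y\|_2+C\beta\|x\|_1\|y\|_1.\tag{B.5}$$
In each case below, the error $\eta$ can be made as small as required by choosing $c$ small and $d_0$ large.

*Type 0.* The query $q_{\mathbf1,\mathbf1}$ gives the edge density within $\eta=C[\tau/(\theta d)+\beta]$. Clip the estimate to $[0,1]$ and evaluate $f$ at the corresponding constant graphon.

*Type 1.* We first approximate $Ax/d$ for a given $x\in[0,1]^d$, using one round. Let $k=\lfloor\frac18\log_2T\rfloor$ and split $[d]$ into blocks with sizes in $[k,2k)$. Ask $q_{\mathbf1_S,x}$ for every subset $S$ of every block. This takes at most $d4^k\le T^{3/4}$ queries. By (B.5), each has error at most $\eta kd$, where
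$$\eta=C\Big(\frac{\tau}{\theta\sqrt{kd}}+\beta\Big).$$

Choose $y\in[0,1]^d$ such that every $d\,\mathbf1_S^\top y$ is within $\eta kd$ of its answer. The vector $Ax/d$ is one feasible choice, so $|\mathbf1_S^\top(y-Ax/d)|\le2\eta k$ for each $S$. Apply this to the positive and negative coordinates of $y-Ax/d$ in each block, and sum over the at most $d/k$ blocks:
$$\|y-Ax/d\|_1\le4\eta d.\tag{B.6}$$

For a rooted tree $F$ whose root has child subtrees $F_1,\dots,F_i$, define the coordinatewise product
$$h_F=\prod_{a=1}^i(Ah_{F_a}/d),\tag{B.7}$$
with $h_F=\mathbf1$ for a single vertex. Then $t(F,G)=\mathbf1^\top h_F/d$.

Evaluate (B.7) recursively using (B.6). The matrix $A/d$ contracts the $\ell_1$ norm, and errors at most add in products of numbers in $[0,1]$. We therefore obtain $t(F,G)$ within $4\eta e(F)$. The number of rounds, after any rescaling, is the height of $F$.

By compactness, there are finitely many trees and an $\eta_0>0$ such that agreement of their densities within $2\eta_0$ forces agreement of $f$ within $\epsilon$. Otherwise, limits of counterexamples would have equal tree densities and different values of $f$. Estimate these densities within $\eta_0$, and output $f(W)$ for any graphon $W$ consistent with the estimates. The total number of queries is $d+O_{f,\epsilon}(T^{3/4})\le T$.

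*Type 2.* Choose a uniformly random set $V$ of $k=\lfloor\frac14\log_2T\rfloor$ vertices. Ask $q_{\mathbf1_S,\mathbf1_{S'}}$ for all $S,S'\subseteq V$, which takes at most $\sqrt T$ queries. Each error is at most $\eta k^2$, where $\eta=C[\tau/(\theta k)+\beta]$.

Any graph on $V$ consistent with these answers is within cut distance $2\eta$ of $G[V]$. Output its value of $f$. Since $k\to\infty$ with $d$, the sampling fact in §2.2 and the uniform continuity of $f$ finish the proof. □

#### B.2.2 Proof of Theorem 3(i)

Let $\widehat R$ be the sample correlation matrix, computed with the known mean zero. It is invariant under rescaling, so we may assume $D=I$.

Our assumptions give $n\ge Cd$. With probability at least $0.9$, the sample covariance is within $C\sqrt{d/n}$ of $\Sigma_G$ in operator norm [18]. On this event, (B.1) gives $\|\widehat R-\Sigma_G\|_{\rm op}\le C(\sqrt{d/n}+\theta\beta)$. Thus $\widehat A=(I-\widehat R)/\theta$ satisfies
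$$\|\widehat A-A\|_{\rm op}\le\eta d,\qquad\eta=C\big[(n\theta^2d)^{-1/2}+\beta\big].$$

By convex programming, find a symmetric $W\in[0,1]^{d\times d}$ with $\|W-\widehat A\|_{\rm op}\le2\eta d$. Its cut distance from $G$ is at most $3\eta$. Fix a rational linear combination of homomorphism densities that is uniformly within $\epsilon/2$ of $f$, and evaluate it at $W$. This takes polynomial time, and for small $\eta$ the result is within $\epsilon$ of $f(G)$. □

### B.3 Proof of Theorem A.3

*Part (i).* Label $G$ and $H$ so that their colorings $c_r$ coincide, and apply the same uniformly random permutation of $[d]$ to both. Let $A$ be the true adjacency matrix. Its labeled colorings $c_0,\dots,c_r$ are the same under the two hypotheses.

Fix $1\le j\le r$, and use the partition given by $c_{j-1}$. Define
$$K_j=(I-P)A(I-P),\qquad R_j=A-K_j+\overline{K_j}.$$
We claim that $R_j$ is a function of $c_j$ alone. Indeed, $c_j$ records the number of neighbors of each vertex in each class. It therefore determines $AP$, and hence $A-K_j=AP+PA-PAP$. Since $A$ has zero diagonal, it also determines the diagonal of $K_j$. All block sums of $K_j$ vanish, so this diagonal determines $\overline{K_j}$.

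Conditionally on $c_{j-1}$, the matrix $A$ is a uniformly random class-preserving relabeling of a fixed matrix. Such relabelings commute with $P$. Moreover, $PK_j=0$ and the entries of $K_j$ are at most 2 in absolute value. Lemma B.1 gives, conditionally,
$$\|\langle M,A-R_j\rangle\|_p\le Cp\|M\|_F.\tag{B.8}$$

Fix the algorithm's random choices, and apply Lemma B.2 with $\Sigma_*=I$. Consider the ideal run in which a query $q$ in round $j$ receives the answer
$$\mathbb E_*q-\theta\langle Q_1,R_j\rangle .$$
Its queries in round $j$ depend only on $c_{j-1}$. Its output depends only on $c_r$, and so is the same under both hypotheses.

By Lemma B.2 and (B.1), the error of an ideal answer is at most
$$\theta|\langle Q_1,A-R_j\rangle|+C\beta^2\operatorname{sd}_*(q).$$
Here $\beta^2=\theta^2d^2\le\theta$. By (B.8) and Markov's inequality, this error is at most $C\theta\log(T/\delta)\operatorname{sd}_*(q)$, except with conditional probability $\delta/T$.

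By Lemma B.2 and a union bound, all ideal answers are valid with probability at least $1-\delta$ under each hypothesis. An oracle that returns the ideal answer whenever it is valid, and the true mean otherwise, forces risk at least $1-2\delta$.

*Part (ii).* We recall the argument linking colors and trees [6, 4]. On the disjoint union of $G_0$ and $H_0$, let $\mathcal A_j$ be the span of the functions (B.7) for trees of height at most $j$. It is an algebra containing the constants.

Inductively, $\mathcal A_j$ contains the indicator of every color of $c_j$. Indeed, it contains $\mathbf1_S$ and $A\mathbf1_S$ for every class $S$ of $c_{j-1}$, and these functions determine $c_j$. If $G_0\not\equiv_rH_0$, some tree of height at most $r$ therefore has different densities in the two graphs.

Blow-ups preserve these densities. The type 1 algorithm of §B.2.1 estimates this density deterministically in $r$ rounds. For small $c$ and large $d$, its error is less than half the difference. □

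## C Proofs of Auxiliary Results

*Proof of Lemma B.1.* We use the permutation martingale of Maurey [13] twice, following the idea of iterating a gradient bound [1]. It suffices to take $p\ge2$ and $M$ symmetric.

Suppose a function $\phi$ and weights $w_u\ge0$ satisfy
$$\|\phi(\pi)-\phi(\pi\circ(u\,v))\|_p\le w_u+w_v$$
whenever $u,v$ share a class. We claim that
$$\|\phi-\mathbb E\phi\|_p\le2\sqrt p\,\|w\|_2.\tag{C.1}$$

Order the vertices by decreasing $w_u$. Let $\mathcal F_u$ record the values of $\pi$ up to and including $u$. Let $S_u$ consist of $u$ and the later vertices of its class. Given $\mathcal F_u$, choose $v$ uniformly from $S_u$. Then $\pi\circ(u\,v)$ has the law of $\pi$ given $\mathcal F_{u-1}$. The martingale differences of $\phi$ are therefore
$$\xi_u=\frac1{|S_u|}\sum_{v\in S_u}\mathbb E\big[\phi(\pi)-\phi(\pi\circ(u\,v))\mid\mathcal F_u\big],$$
and $\|\xi_u\|_p\le2w_u$. Rio's inequality [16] states that $\|\sum\xi_u\|_p^2\le(p-1)\sum\|\xi_u\|_p^2$ for martingale differences and $p\ge2$. This proves (C.1). The same proof applies to random class-preserving bijections between two partitioned sets.

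First take $\phi(\pi)=\sum_ia_iz_{\pi(i)}$ with $|z_i|\le2b$. The weights $w_i=4b|a_i|$ are admissible, so
$$\|\phi-\mathbb E\phi\|_p\le8b\sqrt p\,\|a\|_2.\tag{C.2}$$

Now take $\phi(\pi)=\langle M,K^\pi\rangle$. Fix distinct $u,v$ in a class $V$, and condition on $\pi(u)=x$ and $\pi(v)=y$. With $a=M(e_u-e_v)$ and $z=K(e_x-e_y)$,
$$\phi(\pi)-\phi(\pi\circ(u\,v))=2\sum_{i\ne u,v}a_iz_{\pi(i)}+(M_{uu}-M_{vv})(K_{xx}-K_{yy}).$$

For $i\notin V$, the conditional mean of $z_{\pi(i)}$ is $(Pz)_i$. For $i\in V\setminus\{u,v\}$, it differs from $(Pz)_i$ by at most $8b/(|V|-2)$. By Cauchy–Schwarz, the conditional mean of the sum is at most $(\rho+8b)\|a\|_2$ in absolute value. Its fluctuation is bounded by (C.2). Hence
$$\|\phi(\pi)-\phi(\pi\circ(u\,v))\|_p\le C(\sqrt p\,b+\rho)\big(\|Me_u\|_2+\|Me_v\|_2\big).$$
A second application of (C.1) proves the lemma. □

*Proof of Lemma B.2.* Since $\Sigma,\Sigma_*\in\mathcal B$, we have $\|E\|_F\le1/4$. After a linear change of variables, the two laws are $N(0,I)$ and $N(0,I+E)$. Let $L_E$ be their likelihood ratio, which is square integrable under $N(0,I)$.

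Define the Hermite tensors by
$$e^{\langle t,y\rangle-\|t\|_2^2/2}=\sum_{i\ge0}\langle H_i(y),t^{\otimes i}\rangle/i!.$$
Under $N(0,I)$, different degrees are orthogonal and $\mathbb E\langle H_i,S\rangle^2\le i!\|S\|_F^2$. Under $N(0,I+E)$, the generating function has mean $e^{t^\top Et/2}$. Comparing coefficients gives
$$L_E=\sum_{k\ge0}\frac{\langle H_{2k},E^{\otimes k}\rangle}{2^kk!}.$$

Since $(2k)!\le4^k(k!)^2$, the linear map
$$J:(S_k)_{k\ge0}\mapsto\sum_{k\ge0}\frac{\langle H_{2k},S_k\rangle}{2^kk!}$$
is a contraction from $\bigoplus_k(\mathbb R^{d\times d})^{\otimes k}$ to $L^2$. With $\Phi(E)=(E^{\otimes k})_{k\ge0}$, we have
$$L_E=J\Phi(E),\qquad\langle\Phi(E),\Phi(E')\rangle=\frac1{1-\langle E,E'\rangle}.\tag{C.3}$$
Taking $(Q_k)=J^*(q-\mathbb E_*q)$ gives the expansion and the norm bounds.

By (C.3), $\|L_E\|_2^2\le2$. The same holds with the roles of $\Sigma$ and $\Sigma_*$ exchanged. Cauchy–Schwarz now gives
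$$\operatorname{sd}_*(q)^2\le\mathbb E_*(q-\mathbb E_\Sigma q)^2\le\sqrt2\,\big[\mathbb E_\Sigma(q-\mathbb E_\Sigma q)^4\big]^{1/2}\le16\sqrt2\,\|q\|_{\psi_1}^2 .$$
This proves the first claim. □

*Proof of Lemma B.3.* Work under either prior. Let $E'$ be an independent copy of $E$, and put $Z=\langle E,E'\rangle$. Since $\|\Sigma_*^{-1}\|_{\rm op}\le2$,
$$\|\langle M,E\rangle\|_p\le2\sigma_p\|M\|_F,\qquad|Z|\le\tfrac1{16},\qquad\|Z\|_p\le2\sigma_p\sup\|E\|_F.\tag{C.4}$$

(i) For even $p$ and $k\ge2$,
$$\mathbb E\langle Q_k,E^{\otimes k}\rangle^p=\langle Q_k^{\otimes p},\mathbb EE^{\otimes kp}\rangle\le\|Q_k\|_F^p\,(\mathbb EZ^{kp})^{1/2}.$$
Consequently,
$$\|\langle Q_k,E^{\otimes k}\rangle\|_p\le4^{-(k-2)}\|Z\|_{2p}\operatorname{sd}_*(q).$$
Summing over $k\ge2$, and using (C.4) also for $k=1$, yields
$$\|\mathbb E_\Sigma q-\mathbb E_*q\|_p\le3\sigma_{2p}\operatorname{sd}_*(q).$$
By Markov's inequality and Lemma B.2, $\mathbb E_*q$ is a valid answer except with probability $e^{-p}\le\delta/T$, because $15e<41$.

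Let the oracle return $\mathbb E_*q$ whenever this is valid, and the true mean otherwise. Fix the algorithm's random choices and run it with the answers $\mathbb E_*q$. This determines at most $T$ queries and one output. Under either prior, the actual run has that output with probability at least $1-\delta$. The output is wrong for one of the hypotheses. Averaging over the random choices gives risk at least $1-\delta$.

(ii) The map $J^{\otimes n}$ is also a contraction. By (C.3), the $\chi^2$ divergence of the $n$-sample mixture from $N(0,\Sigma_*)^{\otimes n}$ satisfies
$$1+\chi^2\le\mathbb E(1-Z)^{-n}\le\mathbb Ee^{2n|Z|}\le1+\sum_{p\ge1}(8en\sigma b)^p .$$
The last step uses $\|Z\|_p\le4\sigma bp$ and $p!\ge(p/e)^p$. If $n\sigma b$ is below a small absolute constant, both mixtures are within total variation $C\sqrt{n\sigma b}$ of the reference, and the claim follows. Otherwise the claim is trivial for large $C$. □
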